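# Mixing-Time Limits on Joint Frequency Regulation and Economic Dispatch in Well-Damped Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a power grid can reach near-nominal average frequency and near-optimal dispatch after a step perturbation at one bus, under the DC power flow model. Let $\tau$ be the mixing time of the random walk defined by the line susceptances and droop coefficients. If the inertial time scale is small compared with $\tau$, every control with bounded reserve needs time $\Omega(\tau)$, even with unlimited communication. We match this bound without communication, for a fixed tolerance and participation factors comparable to the droop shares. The control is a delayed integral control initialized from one local frequency sample. It uses the time of the perturbation and a few constants set offline.

For grids without inertia, we also bound what delays and other preset nonnegative integral gains can achieve. On a family of $n$-bus trees where the optimal time is $\Theta(n)$, constant gains need time $\Omega(n^{5/4})$ and time-varying gains need time $\Omega(n\ln n)$.

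## I. Introduction

After a change in load or generation, droop control balances a power grid at an off-nominal frequency. Slower controls then remove the frequency deviation and allocate the change among the buses at minimum cost. A basic design question is how long this must take, and how much of that time a communication network can save.

With communication, both objectives are met by distributed averaging [2], [3] or by broadcast [4]. The quadratic performance of several such controllers was compared in [5]. Without communication, leaky integrators [6] and switched controllers [7] trade off accuracy and speed. The power imbalance was estimated from local frequency in [8], and prices were derived from frequency in [9], in models where the whole grid has one frequency.

The closest work is by Zhang and Modiano [1]. They showed that decentralized integral control approaches the optimal cost as its gain decreases, at the expense of slow convergence. Their simulations suggest two remedies: communication between buses, and a delay before integration starts. We are not aware of an earlier bound on how much either remedy can save.

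In this paper, we bound both, for a step perturbation at one bus in the model of [1]. If inertia is small relative to the mixing time $\tau$ of the grid, no control with bounded reserve converges faster than a constant times $\tau$ (Theorem 1). A modified delayed control converges in time $O(\tau)$ without communication, for a fixed tolerance and a bounded ratio of participation factors to droop shares (Theorem 2). Under these conditions, *communication saves at most a constant factor on every topology*. The conditions hold for all large planar grids with bounded degrees and parameters. Without inertia, a second frequency sample removes the condition on the costs (Theorem 3), while delay alone can lose an unbounded factor (Theorems 4 and 5).

The analysis uses Aldous's characterization of the mixing time [10], [11], and the view of mixing through stopping rules developed by Lovász and Winkler [12]. Mixing times are known to govern gossip algorithms [13], where the walk moves on the communication graph. Here it moves on the power lines, so adding communication links does not speed it up.

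Section II gives the model. Section III proves the lower bound, and Section IV gives the matching control. Section V treats convex costs and gain schedules. Section VI compares the controls on a radial network, and Section VII concludes.

## II. Model

The grid is a connected graph with $n\ge2$ buses, line susceptances $B_{jk}$, and weighted Laplacian $L$. The diagonal matrices $M$ and $D$ contain the inertias $M_j\ge0$ and the droop coefficients $D_j>0$. Load buses have $M_j=0$. In deviations from the initial steady state, the dynamics of [1] are
$$M\dot\omega+D\omega+L\theta=p+u,\qquad \dot\theta=\omega, \tag{1}$$
with $\theta(0)=0$ and $M\omega(0)=0$. The adjustable power $u$ is piecewise continuous.

The perturbation is $p=\Delta p\,e_k$, where $e_k$ is the unit vector of an arbitrary bus and $|\Delta p|\le P$. As in the delayed control of [1], each bus can measure time from the perturbation. We write $\|\cdot\|$ for the $L_1$ norm and its induced matrix norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

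The cost is $\sum_j a_ju_j^2/2$, with $a_j>0$. The optimal dispatch is $u^*=-\Delta p\,w$, where $w_j=a_j^{-1}/\sum_i a_i^{-1}$ is the *participation factor* of bus $j$. Let $\|z\|_w^2=\sum_j |z_j|^2/w_j$, so that $\|z\|\le\|z\|_w$. If $u$ balances the perturbation, its cost is $1+\|u-u^*\|_w^2/(\Delta p)^2$ times the optimum.

Fix a tolerance $0<\epsilon\le1/4$. A control *converges in time $T$* if, for every perturbation,
$$\|D\omega(t)\|\le\epsilon P,\qquad \|u(t)-u^*\|_w\le\epsilon P,\qquad\forall t\ge T. \tag{2}$$
The first condition bounds the droop-weighted average of $|\omega_j|$. A control has *reserve* $\rho$ if $\|u(t)\|\le\rho P$ at all times.

Let $d=\sum_jD_j$, and call $\nu_j=D_j/d$ the *droop share* of bus $j$. Consider the random walk that moves from $j$ to $k$ at rate $B_{jk}/D_j$. It is reversible, with stationary distribution $\nu$. Its distribution at time $t$, starting from $k$, is $S(t)e_k$, where $S(t)=e^{-At}$ and $A=LD^{-1}$. Its *mixing time* is
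$$\tau=\min\{t:\beta(t)\le1/e\},\qquad \beta(t)=\tfrac12\max_{k,l}\|S(t)(e_k-e_l)\|.$$

Let $\lambda$ and $\Lambda$ be the smallest positive and the largest eigenvalues of $A$. Define
$$\mu=\max_j\frac{M_j}{D_j},\qquad N=\max_j\frac1{\nu_j},\qquad \kappa=\max_j\frac{w_j}{\nu_j},$$
$$\ell=2+\ln N+\ln(1+\mu\Lambda),\qquad\sigma=\mu\ell^3 .$$
The *inertial time* $\sigma$ is the largest machine time constant multiplied by a polylogarithmic factor. It is zero in a grid without inertia.

## III. Control under unlimited communication

In this section, $u$ may be any function of time, chosen with full knowledge of the grid and the perturbation. This includes every centralized or distributed control.

**Theorem 1.** *There are absolute constants $c_0,c>0$ with the following property. If $\sigma\le c_0\tau$, every control with reserve $\rho$ that converges in time $T$ satisfies*
$$T\ge \frac{c\,\tau}{1+\rho}.$$
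*This holds even if (2) is required only for $\Delta p=P$.*

*Remark 1.* A bound on the reserve is necessary, since unlimited power can move the phases to their final values arbitrarily fast.

*Remark 2.* Some bound on inertia is also necessary. Apply $u=u^*$ from time zero, and let $L\theta^*=p+u^*$. The energy $\omega^\top M\omega+(\theta-\theta^*)^\top L(\theta-\theta^*)$ is nonincreasing, and its initial value does not depend on $M$. If all $M_j$ are large enough, (2) holds with $T=0$. The theorem concerns grids that mix more slowly than their swing oscillations decay. It does not cover grids dominated by lightly damped oscillations.

We first explain the role of the mixing time and bound the effect of inertia. We then prove the theorem.

### A. Preliminaries and intuition

Let $\Pi=\nu\mathbf 1^\top$. The standard inequalities $\beta(t+t')\le\beta(t)\beta(t')$ and $\beta(t)\ge e^{-\lambda t}$ [11] give
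$$\|S(t)-\Pi\|\le2\beta(t)\le2e^{1-t/\tau},\qquad \tau\ge1/\lambda. \tag{3}$$
The matrix $Z=\int_0^\infty(S(t)-\Pi)\,dt$ satisfies $ZA=I-\Pi$ and $Z\nu=0$. We use the following theorem of Aldous.

**Lemma 1** ([10]; [11, Theorem 4.6]). *Let $\zeta=\max_{k,l}\|Z(e_k-e_l)\|$. There are absolute constants $c_1,C_1>0$ such that $c_1\tau\le\zeta\le C_1\tau$ for every finite irreducible reversible Markov chain in continuous time.*

A vector $z$ with zero sum is $\|z\|/2$ times a convex combination of the vectors $e_k-e_l$. Hence
$$\|Zz\|\le\zeta\|z\|/2\qquad\text{if }\mathbf 1^\top z=0. \tag{4}$$

With $y=D\theta$, $m=MD^{-1}$ and $f=p+u$, Eq. (1) becomes
$$m\ddot y+\dot y+Ay=f. \tag{5}$$
Its solution is $y(t)=\int_0^tH(t-t')f(t')\,dt'$, where $H$ has Laplace transform $R(s)=(ms^2+sI+A)^{-1}$. Without inertia, $H=S$.

The intuition is as follows. The optimal dispatch determines the line flows, and thus the phases up to a common shift. By Lemma 1, some perturbation requires $\|y\|$ to be of order $P\tau$. Without inertia, $\|y\|$ grows at rate at most $(1+\rho)P$, whatever the controller knows.

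With inertia, $H(t)$ need not be an $L_1$ contraction, and $m$ need not commute with $A$. A direct energy estimate loses a factor $\sqrt N$. The next lemma avoids this loss. Its first step adapts the interpolation argument of Stein [14].

**Lemma 2.** *Let $E(t)=H(t)-S(t)$ and $\bar\tau=\max(\tau,60\sigma)$. Then $\|\int_0^\infty E(t)\,dt\|\le C\sigma$, and for all positive $t\ge60\sigma$,*
$$\|E(t)\|\le \frac{C\sigma}{t}\,e^{-t/(4\bar\tau)}.$$

*Proof.* Assume $\mu>0$, since otherwise $E=0$. The transform of $E$ is $F=R-R_0$, where $R_0(s)=(sI+A)^{-1}$. Both $A$ and $m$ are self-adjoint and positive semidefinite for the norm $\|z\|_\nu^2=\sum_j|z_j|^2/\nu_j$. Every matrix satisfies $\|X\|\le\sqrt N\|X\|_\nu$. Set
$$\alpha=\frac1\ell,\qquad b=\frac1{2\bar\tau},\qquad r_0=\frac1{14\mu\ell},\qquad\gamma=r_0\sin\alpha .$$
Since $\alpha\le1/2$, we have $\sin\alpha\ge0.95\alpha$. Thus $2b\le\ell/(15\sigma)\le\gamma\le1/(4\mu)$.

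*Low frequencies.* We have $\|S(z)\|=1$ for real $z\ge0$, and $\|S(z)\|\le\sqrt N$ for $\operatorname{Re}z\ge0$. The three-lines theorem in the variable $\ln z$ gives $\|S(z)\|\le N^{|\arg z|/\pi}$. This is at most $2$ when $|\arg z|\le2\alpha$.

If $0\le\arg s\le\pi/2+\alpha$, then $R_0(s)=\int e^{-sz}S(z)\,dz$ along the ray $\arg z=-2\alpha$. On that ray, $\operatorname{Re}(sz)\ge|s||z|\sin\alpha$. Together with complex conjugation, this gives $\|R_0(s)\|\le3\ell/|s|$ in the sector $|\arg s|\le\pi/2+\alpha$.

If $s$ is outside the sector and $\operatorname{Re}s\ge-b$, then $|s|\le b/\sin\alpha$. By (3),
$$\|R_0(s)\|=\Big\|\frac\Pi s+\int_0^\infty e^{-st}(S(t)-\Pi)\,dt\Big\|\le\frac1{|s|}+4e\bar\tau\le\frac{7\ell}{|s|}.$$
In either region, $0<|s|\le r_0$ implies $\|ms^2R_0\|\le1/2$. The Neumann series for $R=R_0(I+ms^2R_0)^{-1}$ then gives
$$\|F(s)\|\le98\mu\ell^2. \tag{6}$$
In particular, $F$ has no pole at zero.

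*High frequencies.* On a unit vector for $\|\cdot\|_\nu$, the quadratic form of $ms^2+sI+A$ equals $m's^2+s+\lambda'$, with $m'\in[0,\mu]$ and $\lambda'\in[0,\Lambda]$. Its imaginary part is $(1+2m'\operatorname{Re}s)\operatorname{Im}s$. After multiplication by $|s|^2/s^2$, its imaginary part is $-(1+2\lambda'\operatorname{Re}s/|s|^2)\operatorname{Im}s$.

Its modulus is therefore at least $|\operatorname{Im}s|/2$ if either $\operatorname{Re}s\ge-1/(4\mu)$ or $|\operatorname{Im}s|\ge2\Lambda$. The same holds with $m=0$. For such nonreal $s$,
$$\|F(s)\|\le4\sqrt N/|\operatorname{Im}s|. \tag{7}$$

*Inversion.* Let $Y=\max(2\Lambda,r_0)$. Let $\Gamma$ be the contour, symmetric about the real axis, whose upper half runs:

1. vertically from $-b$ to the ray $\arg s=\pi/2+\alpha$;
2. along this ray to $|s|=r_0$, where $\operatorname{Re}s=-\gamma$;
3. vertically to height $Y$;
4. horizontally to $-\infty$.

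For real $s>0$, both $\|R\|_\nu$ and $\|R_0\|_\nu$ are at most $1/s$. With (6) and (7), this shows that $F$ is a strictly proper rational matrix whose poles are all enclosed by $\Gamma$. Hence $E(t)=\frac1{2\pi i}\int_\Gamma e^{st}F(s)\,ds$. Moreover, $\int_0^\infty E\,dt=F(0)$, and (6) proves the first claim.

By (6), the first two pieces contribute at most $C\sigma(b+1/t)e^{-bt}\le C\sigma e^{-bt/2}/t$. For $t\ge60\sigma$ we have $Yt\ge\gamma t\ge4\ell$. Also $Y/r_0\le28\ell(1+\mu\Lambda)$. By (7), the last two pieces contribute at most
$$C\sqrt N e^{-\gamma t}\Big(\ln\frac{Y}{r_0\cos\alpha}+\frac1{Yt}\Big)\le C\sqrt N\,\ell\, e^{-\gamma t}.$$
Since $\sqrt N\ell\le e^\ell\le e^{\gamma t/4}$, this is at most $Ce^{-\gamma t/2}/(\gamma t)\le C\sigma e^{-bt}/t$. ∎

### B. Proof of Theorem 1

Let $\delta=c_1/416$, $t_0=\delta\tau$ and $W=\int_0^{t_0}H(t)\,dt$. Take $c_0\le\min(1,\delta)/60$, so that $\bar\tau=\tau$ and $t_0\ge60\sigma\ge2\mu$. Lemma 2 gives $\|H(t)\|\le1+C\sigma/t_0$ for $t\ge t_0$. Writing $\int_0^{t_0}E=\int_0^\infty E-\int_{t_0}^\infty E$, it also gives $\|W\|\le t_0+C\sigma(1+1/\delta)$. After decreasing the absolute constant $c_0$, we obtain
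$$\|W\|\le2t_0,\qquad \|H(t)\|\le2\quad\forall t\ge t_0. \tag{8}$$

Consider the perturbation $Pe_k$, and let $\bar y^k$ be the average of $y$ over $[T,T+t_0]$. On this interval, (2) gives $\|f-P(e_k-w)\|\le\epsilon P$ and $\|\dot y\|\le\epsilon P$. The average of $m\ddot y$ has norm at most $2\mu\epsilon P/t_0\le\epsilon P$. Averaging (5) gives
$$A\bar y^k=P(e_k-w)+z^k,\qquad\|z^k\|\le3P/4. \tag{9}$$
The vector $z^k$ has zero sum, because $\mathbf 1^\top A=0$.

Next we bound $\bar y^k$. Suppose that the input $f$ were switched off at time $t$. The value of $y$ at time $t+t_0$ can be computed from the past input, or from the state at time $t$. The free response from that state has Laplace transform
$$R\,[(ms+I)y(t)+m\dot y(t)]=\frac{y(t)-RAy(t)}{s}+Rm\dot y(t).$$
Equating the two computations,
$$\int_0^tH(t+t_0-t')f(t')\,dt'=y(t)-WAy(t)+H(t_0)m\dot y(t).$$
Average this identity over $t\in[T,T+t_0]$. We have $\|f\|\le(1+\rho)P$ before $T$, $\|f\|\le3P$ after $T$, and $\|A\bar y^k\|\le3P$. By (8),
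$$\|\bar y^k\|\le2[(1+\rho)PT+3Pt_0]+6Pt_0+2\mu\epsilon P\le2(1+\rho)PT+13Pt_0. \tag{10}$$

Choose $k$ and $l$ that attain $\zeta$. Subtract the two instances of (9) and multiply by $Z$:
$$PZ(e_k-e_l)=(I-\Pi)(\bar y^k-\bar y^l)-Z(z^k-z^l).$$
By (4), the last term has norm at most $3\zeta P/4$. Since $\|I-\Pi\|\le2$, Eq. (10) and Lemma 1 give
$$c_1\tau\le\zeta\le32(1+\rho)T+208\,\delta\tau .$$
Therefore $T\ge c_1\tau/(64(1+\rho))$. ∎

## IV. Decentralized control without communication

The delayed control of [1] keeps $u=0$ until a timeout $T_0$. It then applies $\dot u=-K\omega$, with diagonal gains $K_j$ proportional to $1/a_j$. A long delay does not by itself give optimal dispatch. As $T_0\to\infty$, $L\theta(T_0)$ tends to $p-\Delta p\,\nu$, so the limiting steady state satisfies $(I+LK^{-1})u=-\Delta p\,\nu$. The optimum $u^*$ solves this equation only if $w=\nu$.

We change the initial value of the integrator. Each bus keeps $u_j=0$ before $T_0$, and then applies
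$$\hat p_j=\max\big(-P,\min(P,\,d\,\omega_j(T_0^-))\big), \tag{11}$$
$$u_j(T_0)=-w_j\hat p_j,\qquad \dot u_j=-h\,d\,w_j\,\omega_j\quad\text{for } t>T_0. \tag{12}$$
Bus $j$ uses its own frequency and the offline constants $w_j$, $d$, $P$, $T_0$ and $h$.

**Theorem 2.** *For every grid, with arbitrary inertia, let $T_0=C(\tau+\sigma)\ln(\kappa/\epsilon)$ with $C$ a sufficiently large absolute constant. For all sufficiently small $h>0$, depending on the grid, the costs and $\epsilon$, the control (11)–(12) has reserve $2$ and converges in time $2T_0$. Moreover, $\omega(t)\to0$.*

*Remark 3.* If $\sigma\le c_0\tau$, no control with reserve $\rho$ is faster than (11)–(12) by more than a factor $C(1+\rho)\ln(\kappa/\epsilon)$. This factor does not depend on the size or the topology of the grid.

*Remark 4.* After a few mixing times, most buses see nearly the same frequency, but buses near the perturbation may still see a much larger deviation. The clipping in (11) keeps these buses from dominating the quadratic cost. The slow integrator only removes a residual imbalance that is already within the tolerance.

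*Proof of Theorem 2.* Let $\tilde H=H-\Pi$ and $\eta=\epsilon^2/(8\kappa)$. By (3) and Lemma 2, $\|\tilde H(t)\|\le Ce^{-t/(4\bar\tau)}$ for $t\ge\bar\tau$. Thus $\|\tilde H(t)\|\le\eta$ for $t\ge T_0$. Also, $\tilde H$ is bounded and $Q=\int_0^\infty\|\tilde H\|\,dt$ is finite.

We have $D\omega(T_0^-)=H(T_0)p$, and clipping does not increase the distance to $\Delta p$. Hence $\sum_j\nu_j|\hat p_j-\Delta p|\le\eta P$. Let $u^0=u(T_0)$. Since $w_j\le\kappa\nu_j$ and $|\hat p_j-\Delta p|\le2P$,
$$\|u^0\|\le P,\qquad\|u^0-u^*\|\le\epsilon^2P/8,\qquad\|u^0-u^*\|_w\le\epsilon P/2. \tag{13}$$

Let $g=\Delta p+\mathbf 1^\top u$ be the imbalance, so that $|g(T_0)|\le\epsilon^2P/8$. For $t\ge T_0$ we have $D\omega=\nu g+\xi$, where
$$\xi(t)=\tilde H(t)p+\tilde H(t-T_0)u^0+\int_{T_0}^t\tilde H(t-t')\dot u(t')\,dt'. \tag{14}$$
Let $\xi'_j=w_j\xi_j/\nu_j$, so that $\|\xi'\|\le\kappa\|\xi\|$. Eq. (12) becomes
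$$\dot u=-hgw-h\xi',\qquad\dot g=-hg-h\mathbf 1^\top\xi'. \tag{15}$$
Let $J=\int_{T_0}^t\|\xi\|$. By (15), $h\int_{T_0}^t|g|\le P+h\kappa J$, and hence $\int_{T_0}^t\|\dot u\|\le P+2h\kappa J$. Eq. (14) then gives $J\le Q(3P+2h\kappa J)$. If $h\le1/(4\kappa Q)$, it follows that $J\le6QP$ for all $t$.

Integrating (15), we obtain, uniformly in $t$ and in the perturbation,
$$g(t)=g(T_0)e^{-h(t-T_0)}+O(h),$$
$$u(t)=u^0-g(T_0)\big(1-e^{-h(t-T_0)}\big)w+O(h).$$
The integral in (14) has norm at most $hQ\sup|g|+h\kappa J\sup\|\tilde H\|=O(h)$. Using (13) and $\|w\|_w=1$,
$$\|u(t)-u^*\|_w\le(\epsilon/2+\epsilon^2/8)P+O(h),\qquad t\ge T_0,$$
$$\|D\omega(t)\|\le(\epsilon^2/8+2\eta)P+O(h),\qquad t\ge2T_0.$$
For small $h$, these imply (2) and $\|u\|\le2P$. Finally, $\dot u$ is integrable and $\tilde H(t)\to0$. So $\xi\to0$ by dominated convergence, $g\to0$ by (15), and $\omega\to0$. ∎

**Corollary 1.** *Consider planar grids in which the degrees and all of $B_{jk}$, $M_j$, $D_j$, $1/D_j$, $a_j$ and $1/a_j$ are bounded by a fixed constant. Fix $\epsilon$ and a reserve $\rho\ge2$. For all large $n$, the minimum convergence time is $\Theta(\tau)$ both with and without communication, and $\tau=\Omega(n)$.*

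*Proof.* The algebraic connectivity of a planar graph is at most $8/n$ times its maximum degree [15]. Hence $\lambda=O(1/n)$, and $\tau=\Omega(n)$ by (3). Also $\sigma=O(\ln^3n)$ and $\kappa=O(1)$. Theorems 1 and 2 apply. ∎

## V. Variations of the control

Throughout this section, the grid has no inertia ($M=0$). Then $x=D\omega=p+u-L\theta$. This vector jumps by the same amount as $u$, and satisfies $\dot x=-Ax+\dot u$ between jumps.

### A. Arbitrary convex costs and unbounded perturbations

Theorem 2 depends on the costs through $\kappa$, and its errors are relative to the largest perturbation $P$. A second sample removes both limitations, if a lower bound $P_0>0$ on $|\Delta p|$ is known.

Let the bus costs be strictly convex, differentiable, and minimized at zero. Let $U(z)$ be the optimal dispatch for a perturbation of signed size $z$. Then $U(0)=0$ and $\mathbf 1^\top U(z)=-z$. Each $U_j$ is nonincreasing, because the marginal costs are equal at the optimum.

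Bus $j$ stores the function $U_j$. It takes the samples $\psi_j=d\,\omega_j(T_0^-)$ and $\psi_j'=d\,\omega_j(2T_0^-)$, and applies
$$u_j(t)=\begin{cases}0,&t<T_0,\\ \nu_j\,(P_0^2/\psi_j-\psi_j),&T_0\le t<2T_0,\\ U_j(P_0^2/\psi_j'),&t\ge2T_0.\end{cases} \tag{16}$$
In the middle interval, the grid averages the reciprocals of the first samples. Each bus thus obtains a harmonic mean, which is insensitive to a few very large values. Injected signals have been used for load sharing before [16]. Here the choice of the reciprocal gives a bound independent of $n$.

**Theorem 3.** *Suppose that $M=0$ and $|\Delta p|\ge P_0$. Let $T_0=C\tau\ln(1/\epsilon)$, with $C$ a sufficiently large absolute constant. Under (16), $\|u(t)\|\le3|\Delta p|$ at all times, and for $t\ge3T_0$,*
$$\|D\omega(t)\|\le\epsilon|\Delta p|,\qquad\|u(t)-U(\Delta p)\|\le\epsilon|\Delta p|.$$
*For quadratic costs, the second bound also holds in $\|\cdot\|_w$.*

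*Proof.* Let $\eta=\epsilon/32$. Reversibility and the Cauchy–Schwarz inequality give the standard separation bound [11]
$$\frac{S_{jk}(2t)}{\nu_j}=\sum_i\frac{S_{ij}(t)S_{ik}(t)}{\nu_i}\ge\Big(\sum_i\min(S_{ij}(t),S_{ik}(t))\Big)^2\ge(1-\beta(t))^2.$$
By (3), we therefore have $S_{jk}(T_0)\ge(1-\eta)\nu_j$ for all $j,k$, and $\|S(t)-\Pi\|\le2\eta$ for $t\ge T_0$. The ratios $\varphi_j=\psi_j/\Delta p$ satisfy $\varphi_j\ge1-\eta$ and $\sum_j\nu_j\varphi_j=1$.

The jump at $T_0$ sets $x_j=\nu_jP_0^2/\psi_j$. By reversibility,
$$\psi_i'=\frac{P_0^2}{\Delta p}\sum_j\frac{S_{ji}(T_0)}{\varphi_j}.$$
The sum is at most $1/(1-\eta)$. It is at least $(1-\eta)\sum_j\nu_j/\varphi_j\ge1-\eta$, by Jensen's inequality. Thus $P_0^2/\psi'_i$ is within $2\eta|\Delta p|$ of $\Delta p$ at every bus. For quadratic costs, the final dispatch satisfies $\|u-u^*\|_w\le2\eta|\Delta p|$.

For general costs, the final $u$ and $U(\Delta p)$ both lie componentwise between the two vectors $U(\Delta p\pm2\eta|\Delta p|)$. Hence $\|u-U(\Delta p)\|\le4\eta|\Delta p|$ and $\|u\|\le2|\Delta p|$.

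In the middle interval, $\|x\|\le2|\Delta p|$ and $\|u\|\le3|\Delta p|$. After the last jump, $\|x(2T_0)\|\le7|\Delta p|$ and $|\mathbf 1^\top x|=|\Delta p+\mathbf 1^\top u|\le4\eta|\Delta p|$. For $t\ge3T_0$, it follows that $\|x(t)\|\le(4\eta+14\eta)|\Delta p|\le\epsilon|\Delta p|$. ∎

### B. Delayed control and gain schedules

A *gain schedule* is a control
$$\dot u_j=-K_j(t)\,\omega_j,\qquad u(0)=0, \tag{17}$$
with piecewise continuous gains $K_j(t)\ge0$. The gains may depend on the grid and the costs, but not on the perturbation. The decentralized and delayed controls of [1] for quadratic costs are gain schedules. So is a control with a different delay at each bus.

Let $q_j(t)=K_j(t)/D_j$. Under (17), $\dot x=-(A+\operatorname{diag}q(t))x$ and $x(0)=\Delta p\,e_k$. This is the forward equation of the walk started at $k$ and stopped at rate $q_j(t)$ while at $j$. Therefore
$$\frac{x_j(t)}{\Delta p}=\Pr(\text{not stopped and at }j\text{ at time }t),\qquad -\frac{u_j(t)}{\Delta p}=\Pr(\text{stopped at }j\text{ by time }t). \tag{18}$$

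The next theorem extends the classical spectral lower bound on mixing [11] to these stopped walks.

**Theorem 4.** *If $M=0$, every gain schedule that converges in time $T$ satisfies $T\ge\lambda^{-1}\ln(1/(2\epsilon))$.*

*Remark 5.* If $w=\nu$, the delayed control of [1] attains this bound to leading order as $\epsilon\to0$. With $K_j=hD_j$ after $T_0$, we have $x(t)=e^{-h(t-T_0)}S(t)p$ and $\dot u=-hx$. Since $\|S(t)e_k-\nu\|_\nu\le\sqrt Ne^{-\lambda t}$,
$$\|u(t)-u^*\|_w\le P\big(\sqrt Ne^{-\lambda T_0}+e^{-h(t-T_0)}\big).$$
Taking $h$ large gives any convergence time above $\lambda^{-1}\ln(\sqrt N/\epsilon)$.

*Proof of Theorem 4.* Let $L\phi=\lambda D\phi$, normalized by $\sum_j\nu_j|\phi_j|=1$. Then $\sum_j\nu_j\phi_j=0$. Let $\chi_j=\operatorname{sign}\phi_j$. Define the final position of the walk as the bus where it stops, or its position at $T$ if it has not stopped by then.

Let $v_j(t)$ be the expected value of $\chi$ at the final position, for a walk started at $j$ at time $t$. Then $|v_j|\le1$, $v(T)=\chi$, and the backward equation is
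$$\dot v=D^{-1}Lv-\operatorname{diag}(q)(\chi-v).$$
Let $\Phi=\sum_j\nu_j\phi_jv_j$. We obtain
$$\dot\Phi=\lambda\Phi-\sum_j\nu_jq_j(|\phi_j|-\phi_jv_j)\le\lambda\Phi .$$
Thus $\Phi(0)\ge e^{-\lambda T}\Phi(T)=e^{-\lambda T}$.

By (18), $v_k(0)=\chi^\top(x(T)-u(T))/P$ under the perturbation $Pe_k$. By (2), this is within $2\epsilon$ of $\chi^\top w$, which does not depend on $k$. Since $\sum_k\nu_k\phi_k=0$, we conclude that $\Phi(0)\le2\epsilon$. ∎

## VI. A radial example

We now show that no gain schedule can replace the sample in (11). Let $r\ge4$ be a power of two. Take a complete binary tree with $r$ leaves, and attach to each leaf a *feeder*, which is a path of $r$ further buses. The grid has $n=r^2+2r-1$ buses and maximum degree three. All susceptances, droop coefficients and cost coefficients equal one, and $M=0$.

**Theorem 5.** *Fix $\epsilon\le1/4$ and a reserve $\rho\ge2$. On these grids, as $n\to\infty$:*

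1. *the minimum convergence time is $\Theta(n)$, with or without communication;*
2. *the minimum convergence time of a gain schedule is $\Theta(n\ln n)$;*
3. *constant nonnegative gains need time $\Omega(n^{5/4})$.*

*Remark 6.* The excess cost bound in [1] is $4(\Delta p)^2nh/\lambda$ on these grids, for gains $K_j=h$. The optimal cost is $(\Delta p)^2/(2n)$. That bound thus guarantees a fixed relative error only for $h=O(n^{-3})$. The imbalance decays as $e^{-ht}$, so the corresponding time is $\Omega(n^3)$.

### A. The mixing time

Let $n_e$ be the number of buses below line $e$. Along any path from the root, the sum of $n_e$ is at most $n$ in the binary tree, and at most $r(r+1)/2\le n$ in the feeder.

Solve $L\theta=e_k-\nu$ with $\theta=0$ at the root. Across line $e$, the phase changes by $\mathbb 1[k\text{ is below }e]-n_e/n$. Hence
$$\|\theta\|\le\sum_{e\text{ above }k}n_e+\sum_e\frac{n_e^2}{n}\le4n,$$
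because the second sum is the average of the first over $k$. Since $Ze_k=(I-\Pi)\theta$, we get $\zeta\le16n$, and $\tau=O(n)$ by Lemma 1.

Corollary 1 now proves part 1. Gain schedules have reserve one by (18), so Remark 5 and $1/\lambda\le\tau$ give the upper bound in part 2.

### B. Lower bounds for gain schedules

Let $V_i$ be the $i$-th feeder, let $O_i$ be its outer half, and let $O=\bigcup_iO_i$. Number the buses of a feeder $j=1,\dots,r$, going outward. The function $\sin(\pi j/(2r+1))$ is an eigenfunction of the walk killed on leaving the feeder. Its decay rate is $2-2\cos(\pi/(2r+1))\le3/r^2$. It is at most $1$ everywhere and at least $1/2$ on $O_i$. So a walk started in $O_i$ satisfies
$$\Pr(\text{it stays in }V_i\text{ for time }t)\ge\tfrac12e^{-3t/r^2}. \tag{19}$$

Consider a gain schedule that converges in time $T$. Start the walk from $\nu$, let it run without stopping, and place Poisson marks on its path at rate $q_j(t)$. The first mark is the stopping point in (18).

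We have $\nu(V_i)=w(V_i)\le1/r$. By (2), (18) and the Cauchy–Schwarz inequality, the probability of ever stopping in $V_i$ is at most $w(V_i)+\epsilon\sqrt{w(V_i)}\le2/\sqrt r$, from any starting bus. Thus
$$\Pr(\text{the walk starts and stops in }V_i)\le2r^{-3/2}. \tag{20}$$

Reverse time on an interval $[0,t]$. By reversibility, the result is again a stationary walk, with marks at the time-reversed rates. Apply the strong Markov property at its first mark in $O_i$. Given that such a mark exists, the reversed walk stays in $V_i$ for the remaining time with probability at least $\frac12e^{-3t/r^2}$, by (19).

On this event, the original walk starts in $V_i$ and receives a mark before leaving, so it stops in $V_i$. Using (20) and summing over the $r$ feeders,
$$\Pr(\text{a mark falls in }O\text{ during }[0,t])\le4r^{-1/2}e^{3t/r^2}. \tag{21}$$

On the other hand, $w(O)=r^2/(2n)\ge1/3$. By (2) and (18), the walk stops in $O$ by time $T$ with probability at least $1/3-\epsilon\ge1/12$. Taking $t=T$ in (21) gives
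$$T\ge\frac{r^2}{3}\ln\frac{\sqrt r}{48}=\Omega(n\ln n),$$
which proves part 2.

For constant gains, the marked walk is stationary. Cover $[0,T]$ by intervals of length $r^2$, and apply (21) to each. This gives $1/12\le4e^3r^{-1/2}\lceil T/r^2\rceil$. Hence $T=\Omega(r^{5/2})=\Omega(n^{5/4})$, which proves part 3. ∎

## VII. Conclusion

We showed that the mixing time of the grid limits every control with bounded reserve, when inertia is small relative to that time. For a fixed tolerance and a bounded ratio of participation factors to droop shares, one local frequency sample attains this limit up to a constant. Without inertia, two samples suffice for arbitrary strictly convex differentiable costs and perturbations above a known threshold, whereas preset integral gains can be slower by a logarithmic factor. It remains open whether the factor $\ln(1/\epsilon)$ is needed by every communication-free control, and what replaces the mixing time in lightly damped grids.

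## References

[1] J. Zhang and E. Modiano, "Joint frequency regulation and economic dispatch using limited communication," arXiv:1805.10516, 2018.

[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conference*, 2015.

[3] F. Dörfler, J. W. Simpson-Porco, and F. Bullo, "Breaking the hierarchy: Distributed control and economic optimality in microgrids," *IEEE Trans. Control Netw. Syst.*, 2016.

[4] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," *Automatica*, 2017.

[5] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

[6] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332, 2017.

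[7] J. M. Rey, P. Martí, M. Velasco, J. Miret, and M. Castilla, "Secondary switched control with no communications for islanded microgrids," *IEEE Trans. Ind. Electron.*, 2017.

[8] C. Zhao, U. Topcu, and S. H. Low, "Optimal load control via frequency measurement and neighborhood area communication," *IEEE Trans. Power Syst.*, 2013.

[9] X. Liu and V. Dvorkin, "Online electricity pricing from frequency measurements," arXiv:2604.09931, 2026.

[10] D. Aldous, "Some inequalities for reversible Markov chains," *J. London Math. Soc.*, vol. 25, 1982.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002 (recompiled 2014).

[12] L. Lovász and P. Winkler, "Mixing times," in *Microsurveys in Discrete Probability*, AMS, 1998.

[13] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.

[14] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

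[15] D. A. Spielman and S.-H. Teng, "Spectral partitioning works: Planar graphs and finite element meshes," *Linear Algebra Appl.*, 2007.

[16] A. Tuladhar, H. Jin, T. Unger, and K. Mauch, "Control of parallel inverters in distributed AC power systems with consideration of line impedance effect," *IEEE Trans. Ind. Appl.*, 2000.
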